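\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{\,{:}#1{:}\,}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1: }}

\begin{document}

\title{Gaussian approximation of the likelihood and efficiency of the Whittle estimator for the increments of a Hermite process near $H=1/2$}
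\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ increments of a Hermite process of fixed order $q\geq2$ (a Rosenblatt process if $q=2$) whose self-similarity index $H=\frac12+\eps_N$ tends to $\frac12$. Their total variation distance to fractional Gaussian noise tends to zero if and only if $\eps_N=o(N^{-\gamma_q})$, where $\gamma_2=\gamma_4=\frac13$, $\gamma_3=\frac14$ and $\gamma_q=\frac12-\frac1q$ for $q\geq5$. Suppose in addition that $\sqrt N\eps_N\to\infty$. We prove that the Fisher information is asymptotically at most the Gaussian one. The Whittle estimator attains the resulting bound if and only if $(2H-1)N^{2H-1}\to0$ when $q=2$, and if and only if $\eps_NN^{1/2-1/q}\to0$ when $q\geq3$. The model is then locally asymptotically normal. For the Rosenblatt process, local asymptotic normality holds however slowly $\eps_N$ tends to zero, and an explicit correction of the Whittle estimator is efficient.
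\end{abstract}

\noindent\textbf{2020 AMS Classification Numbers:} Primary 60G18, 62F12; Secondary 60F05, 60H07, 62B15.

\section{Introduction}

Hermite processes are the limits of partial sums of functions of a long memory Gaussian sequence (see \cite{DM}, \cite{Ta}). The process of order $1$ is the fractional Brownian motion (fBm), and the process of order $2$ is the Rosenblatt process. For a given self-similarity index $H\in(\frac12,1)$ they all have the same covariance. It is therefore tempting to analyze all of them with the Gaussian likelihood, and one would like to know what is lost by doing so.

For the fBm the theory is complete. The Whittle estimator of $H$ is asymptotically normal at the rate $\sqrt N$ and efficient (see \cite{FT}, \cite{Da}), and the model is locally asymptotically normal (LAN), see \cite{BF}. For nonlinear functions of Gaussian sequences the rate is in general slower \cite{GT}. Bardet and Tudor \cite{BT} showed that, for the Rosenblatt process with fixed $H$, it is $N^{1-H}$, with a Rosenblatt limit. Quadratic variations behave in a similar way (see \cite{TV}, \cite{CTV}). Gaussian limits have been recovered by subtracting a multiple of the last observation, for $q=2$ and $H<2/3$ \cite{TV}, and by using a sparse family of increments or wavelet coefficients (see \cite{AT}, \cite{LT}, \cite{ALT}). These works study particular statistics and give no information bound. The obstacle is the likelihood, which has no usable closed form. The regularity results for densities (see \cite{Mo} and its references) do not describe it when $N$ grows.

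Our starting point is a numerical finding of \cite{BT}: when $H$ is near $\frac12$, the Whittle estimator is nearly as accurate for the Rosenblatt process as for the fBm. It is known that Hermite processes converge in law to Brownian motion as $H\downarrow\frac12$ (see \cite{VT}, \cite{ArT}). This does not explain the finding, because the estimator magnifies the error by $\sqrt N$. Nor does it tell whether a method using the non-Gaussian features of the data could do better. We therefore let $H=\frac12+\eps_N$ with $\eps_N\to0$, and ask two questions. Up to which size of $\eps_N$ is the sample indistinguishable from a Gaussian one? Up to which size does the Whittle estimator attain the Gaussian bound, and is this bound valid for all estimators? We answer them for every fixed order. The conditions in the table are necessary and sufficient; in its second row, $\sqrt N\eps_N\to\infty$ is assumed.

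\begin{center}\renewcommand{\arraystretch}{1.3}\small
\begin{tabular}{|l|c|c|c|c|}\hline
& $q=2$ & $q=3$ & $q=4$ & $q\geq5$\\ \hline
Sample Gaussian in total variation & $\eps\ll N^{-1/3}$ & $\eps\ll N^{-1/4}$ & $\eps\ll N^{-1/3}$ & $\eps\ll N^{1/q-1/2}$\\
Whittle attains the Gaussian bound & $\eps N^{2\eps}\to0$ & $\eps\ll N^{-1/6}$ & $\eps\ll N^{-1/4}$ & $\eps\ll N^{1/q-1/2}$\\ \hline
\end{tabular}
\end{center}

In the range of the second row the true, non-Gaussian, likelihood is LAN and the Whittle estimator is efficient. For $q\geq5$ the estimator thus leaves its Gaussian behavior exactly when non-Gaussianity becomes detectable. For the Rosenblatt process it stays efficient much longer: non-Gaussianity is detectable from $\eps\approx N^{-1/3}$, while efficiency lasts until $2\eps\approx\log\log N/\log N$. Beyond this point, as long as $\eps_N\to0$, the Rosenblatt model is still LAN and we give an efficient estimator. We do not determine the information for a fixed $H$. For $q\geq3$, we do not decide whether another estimator attains the Gaussian bound outside the range of the table.

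The proofs use two integration by parts formulas. The first converts derivatives of a test function into weights, with bounds that do not depend on $N$. The second is a cumulant expansion, obtained by iterated Gaussian integration by parts as in \cite[Chapter 8]{NP}. The usual remainder is too large under long memory. We control it by always integrating by parts at the finest scale still present. The estimate of the resulting diagrams follows the multiscale power counting of constructive field theory \cite{Ri}. We also use a white noise indexed by intervals, as in the cone construction of \cite{BM}, and a martingale interpolation related to \cite{EMZ} and \cite{FGR}.

Section 2 fixes the notation. The results are stated in Section 3 and compared with the simulations of \cite{BT} in Section 4. Section 5 contains the proofs.

\section{Preliminaries}

The order $q\geq2$ is fixed. We write
$$\eps=H-\tfrac12,\qquad \alpha=\frac{2-2H}q=\frac{1-2\eps}q,\qquad \br h=1+|h|,$$
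and $\eps$ is always small. The constants in $\lesssim$, and the constants $c$, may depend on $q$ and on other fixed integers, but not on $N$, $\eps$ or the scale $L$ introduced below. For two sequences or tensors, $\br{e,f}$ is the sum of the products of their entries.

\subsection{Multiple stochastic integrals}

We refer to \cite{Nu} and \cite{NP} for the multiple integrals $I_n$ of a white noise, the product and diagram formulas, the Malliavin derivative $D$ and its adjoint $\delta$. Wick products are written between colons. A sum of multiple integrals of orders at most $n$ is called a polynomial of degree $n$. On such variables all $L^p$ norms and Malliavin--Sobolev norms with $p<\infty$ are equivalent. They also satisfy the Carbery--Wright inequality (see \cite{CW}, \cite{NPo}):
\begin{equation}\label{cw}
\Prob(|P|\leq x\,\E|P|)\leq c_nx^{1/n},\qquad x>0,\quad P\neq0 .
\end{equation}

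Consider a multigraph without loops on $\{1,\dots,p\}$, with $n_{ik}$ edges between $i$ and $k$. By the power counting theorem (see \cite{FT2}, \cite{Ri}), $\prod_{i<k}|u_i-u_k|^{-n_{ik}/q}$ is locally integrable if every set $A$ of at least two vertices spans fewer than $q(|A|-1)$ edges. This holds when \emph{all degrees are at most $q$ and all $n_{ik}$ are at most $q-1$}. Write $\int_j$ for the integral over the \emph{cell} $(j-1,j)$. For such a graph, uniformly in $0<\beta\leq1/q$,
\begin{equation}\label{pc}
\int_{j_1}\!\cdots\!\int_{j_p}\prod_{i<k}|u_i-u_k|^{-\beta n_{ik}}\,du\lesssim\prod_{i<k}\br{j_i-j_k}^{-\beta n_{ik}} .
\end{equation}

\subsection{The Hermite process}

Let $W$ be a white noise on the set of intervals $J=(x,x+\ell)$, with control measure $\nu(dJ)=\ell^{-2}dx\,d\ell$. Put
$$g_u(J)=w(\ell)\1_{u\in J},\qquad w(\ell)=\sqrt{\alpha(\alpha+1)}\,\ell^{-\alpha/2},\qquad\text{so that}\quad\int g_ug_v\,d\nu=|u-v|^{-\alpha}.$$
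Let $X(u)=I_1(g_u)$, a generalized Gaussian process. The increments of the Hermite process with parameters $H$ and $C>0$ are
\begin{equation}\label{Y}
Y_j=a\int_j\wick{X(u)^q}du:=a\,I_q\Big(\int_jg_u^{\otimes q}du\Big),\qquad a^2=\frac{C^2H(2H-1)}{q!}.
\end{equation}
The usual kernels $c(u-\cdot)_+^{-(1+\alpha)/2}$ have the same scalar products as the $g_u$, so they define the same law. Computations with $X(u)$ are made after deleting the intervals shorter than some $\ell_0$, and then $\ell_0\downarrow0$.

We take $C=1$ unless $C$ is displayed, so that $a^2\asymp\eps$. The covariogram is
$$r_H(h)=\tfrac12\big(|h+1|^{2H}+|h-1|^{2H}-2|h|^{2H}\big),$$
and $0\leq r_H(h)\lesssim\eps|h|^{-q\alpha}$ for $h\neq0$. Let $P_{N,\theta}$ be the law of $Y=(Y_1,\dots,Y_N)$, where $\theta=(H,\log C)$. Let $G_{N,\theta}$ be the centered Gaussian law with the same covariance, that is, the law of fractional Gaussian noise.

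Let $W_j$ be the restriction of $W$ to the intervals contained in the $j$th cell. Let $\cG$ be the $\sigma$-field generated by $W$ on the intervals that contain an integer. These objects are independent, and $Y_j$ depends only on $\cG$ and $W_j$. We denote by $\eta_j$ the variable \eqref{Y} computed with $W_j$ in place of $W$. The $\eta_j$ are i.i.d. For $L\geq1$, $\cF_L\subset\cG$ is the $\sigma$-field generated by $W$ on $\{\ell>L\}$.

\subsection{The Whittle estimator}

Let $f_h$ be the spectral density of $r_h$, rescaled so that $\int_{-\pi}^\pi\log f_h=0$. Fix $H^*\in(\frac12,1)$. The Whittle estimator $\widehat H_N$ minimizes over $h\in[\frac12,H^*]$ the integral of the periodogram against $1/f_h$, which is
$$\mathcal L_N(h)=\frac1N\sum_{j,k=1}^Ne_h(j-k)Y_jY_k,\qquad e_h(k)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{ik\lambda}}{f_h(\lambda)}d\lambda .$$
Primes denote derivatives in $h$. The limits will be expressed with
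\begin{align*}
\rho(h)&=\partial_Hr_H(h)\big|_{H=1/2}=|h+1|\log|h+1|+|h-1|\log|h-1|-2|h|\log|h|,\\
\varrho_H(h)&=\int_0^1\!\!\int_0^1|h+u-v|^{-(q-1)\alpha}du\,dv,\qquad
\cI=\sum_{h\geq1}\rho(h)^2\approx2.60,\qquad \mathbf I=\begin{pmatrix}\cI&0\\0&2\end{pmatrix}.
\end{align*}
We have $\rho(0)=0$ and $0<\rho(h)\lesssim1/|h|$ for $h\neq0$. The matrix $\mathbf I$ is the information per observation of fractional Gaussian noise at $H=\frac12$. Finally, put
\begin{equation}\label{tau}
U_N=\int_0^N\wick{X(u)^2}du,\qquad \tau_N^2=\frac{\eps^2\,\E U_N^2}N=\frac{2\eps^2N^{1-2\alpha}}{(1-\alpha)(1-2\alpha)} .
\end{equation}
For $q=2$ this is $\tau_N^2=\eps N^{2\eps}/H$. For $q\geq3$, $\tau_N\to0$ if and only if $\eps N^{1/2-1/q}\to0$.

\section{Limit theorems for the likelihood and the Whittle estimator}

\subsection{Two integration by parts formulas}

Test functions $F$ on $\R^N$ are smooth, with all derivatives of polynomial growth. They may also depend on $\cF_L$ and on variables independent of $W$. A random tensor $T=(T_{j_1\dots j_n})$ is called \emph{local} if each entry is a polynomial of degree $qn$ that depends only on $\cG,W_{j_1},\dots,W_{j_n}$. We put $\|T\|^2=\E\br{T,T}$. For an even sequence $e$, let
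$$Q(e)=\sum_{j,k=1}^Ne(j-k)\big(Y_jY_k-r_H(j-k)\big),\qquad Q^\eta(e)=\sum_{j,k=1}^Ne(j-k)\big(\eta_j\eta_k-\E\eta_j\eta_k\big).$$

\begin{prop}\label{p1}
For each $n$ there is a linear map $\Phi_n$ from local tensors to random variables such that
$$\E\br{T,\nabla^nF(Y)}=\E\big[F(Y)\Phi_n(T)\big],\qquad\|\Phi_n(T)\|_2\lesssim\|T\| .$$
If $T_{jk}=e(j-k)$ is deterministic, then $\|\Phi_2(T)-Q^\eta(e)\|_2\leq o(1)\sqrt N\|e\|_{\ell^2}$ as $\eps\to0$, uniformly in $N$ and $e$.
\end{prop}

Let $L=2^M\geq4$ with $\eps\log L\leq1$, and let $b$ be a function with $|b(\ell)|\lesssim\eps^{-1}+|\log\ell|$. We need to expand three random vectors $V$:
$$\text{(a) }V_j=Y_j-\E[Y_j|\cF_L],\qquad\text{(b) }V_j=\eps\,\delta\big(b\1_{\ell\leq L}DY_j\big),\qquad\text{(c) }V_j=aL^{-\alpha}\int_j\wick{X(u)^{q-2}}du .$$
Write $K_{\leq L}(u-v)=\int_{\ell\leq L}g_ug_v\,d\nu$ and $K^b_{\leq L}(u-v)=\int_{\ell\leq L}b\,g_ug_v\,d\nu$. Set $\mu=\frac12-\frac1q$ if $q\neq3$, and $\mu=\frac29$ if $q=3$.

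\begin{prop}\label{p2}
Fix $n_0\geq5$. In each of the three cases there are local tensors $T_1,\dots,T_{n_0}$ such that
\begin{equation}\label{expansion}
\E\br{V,\nabla F(Y)}=\sum_{n=1}^{n_0}\E\br{T_n,\nabla^nF(Y)},
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] $\|T_{n_0}\|^2\lesssim M^cN(\eps L^\mu)^{n_0}$, and $\|T_n\|^2\lesssim M^cN\eps^nL^{(\mu n-1)_+}$ for $3\leq n<n_0$.
\item[(ii)] $\|T_3\|^2\lesssim N\eps^3$. If $q$ is odd, $\|T_3\|^2\lesssim M^cN\eps^3L^{-1/q}$. If $q=3$, $\|T_4\|^2\lesssim N\eps^4$.
\item[(iii)] In case (a), $T_1=0$ and $T_2=\Cov(Y|\cF_L)$. In cases (b) and (c), $\|T_1\|^2\lesssim N\eps/L$ and $\|T_2-T^0\|^2\lesssim M^cN\eps^2L^{-1/q}$. Here $T^0=0$ in case (c), and in case (b)
$$T^0_{jk}=\eps a^2q\,q!\int_j\int_k\big(K_{\leq L}^{q-1}K^b_{\leq L}\big)(u-v)\,du\,dv .$$
\end{itemize}
\end{prop}

\subsection{Distance to fractional Gaussian noise}

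\begin{theorem}\label{t1}
Let $H_N=\frac12+\eps_N$ with $0<\eps_N\to0$, and let $\theta_N=(H_N,\log C_N)$. Put $\gamma_2=\gamma_4=\frac13$, $\gamma_3=\frac14$ and $\gamma_q=\frac12-\frac1q$ for $q\geq5$. Then
$$d_{TV}(P_{N,\theta_N},G_{N,\theta_N})\longrightarrow0\qquad\text{if and only if}\qquad\eps_NN^{\gamma_q}\longrightarrow0 .$$
If $\eps_NN^{\gamma_q}\to\infty$, the distance tends to $1$.
\end{theorem}

\begin{remark}
If $\eps_N=o(N^{-\gamma_q})$, the Hermite and Gaussian experiments indexed by $(H,C)\in(\frac12,\frac12+\eps_N]\times(0,\infty)$ are therefore asymptotically equivalent in Le Cam's sense. Since $\gamma_q<\frac12$, this covers the alternatives $H=\frac12+O(N^{-1/2})$ to Brownian motion. Every test has the same asymptotic power against them for all orders $q$.
\end{remark}

\subsection{Asymptotic behavior of the likelihood}

In view of this remark we now work away from the boundary.

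\medskip\noindent{\bf Assumption A}: $H=H_N=\frac12+\eps_N$, with $\eps_N\to0$ and $\sqrt N\eps_N\to\infty$.

\medskip\noindent Let $\1_0$ be the indicator of lag $0$, and put $\Delta^\eta_N=N^{-1/2}\big(\frac12Q^\eta(\rho),Q^\eta(\1_0)\big)$.

\begin{prop}\label{p3}
Under Assumption A there are random vectors $S_N$ such that $\nabla_\theta\E F(Y)=\E[F(Y)S_N]$ for all nonrandom test functions, and $\|N^{-1/2}S_N-\Delta^\eta_N\|_2\to0$. Moreover $\Delta_N^\eta$ converges in law to $\mathcal N(0,\mathbf I)$, and its covariance tends to $\mathbf I$.
\end{prop}

The $\eta_j$ are not observed. The next result compares $Q^\eta$ with its observable version. Put $\kappa=1-\frac1{4q}$.

\begin{prop}\label{p4}
Let $\eps\to0$ and $N\to\infty$. Uniformly over the even sequences with $|e(h)|\leq\br h^{-\kappa}$,
$$Q(e)=Q^\eta(e)+2qH\eps\br{e,\varrho_H}U_N+\mathcal R_N,$$
where $\|\mathcal R_N\|_2=o\big(\sqrt N(1+\tau_N)\big)$. If $q=2$, then $\|\mathcal R_N\|_2=o(\sqrt N)$.
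\end{prop}

For $q=2$ we have $aU_N=\sum_jY_j$, so the middle term is observable. This leads us to define
\begin{gather*}
Q_\theta(e)=\sum_{j,k}e(j-k)\Big(\frac{Y_jY_k}{C^2}-r_H(j-k)\Big)-\1_{q=2}\sqrt{8H(2H-1)}\,\br{e,\varrho_H}\sum_j\frac{Y_j}C,\\
\Delta_N(\theta)=N^{-1/2}\big(\tfrac12Q_\theta(\rho),Q_\theta(\1_0)\big).
\end{gather*}

\begin{theorem}\label{t2}
Let Assumption A hold and let $\theta_N=(H_N,\log C)$.
\begin{itemize}
\item[(i)] For every $q\geq2$, the Fisher information matrix of $P_{N,\theta}$ at $\theta_N$ is at most $(1+o(1))N\mathbf I$. Even if $C$ is known,
$$\lim_{m\to\infty}\liminf_{N\to\infty}\ \inf_{\widetilde H}\ \sup_{|H-H_N|\leq m/\sqrt N}N\,\E_H(\widetilde H-H)^2\geq\frac1\cI,$$
where the infimum is over all estimators.
\item[(ii)] Suppose that $q=2$, or that $\tau_N\to0$. Then, under $P_{N,\theta_N}$, $\Delta_N(\theta_N)$ converges in law to $\mathcal N(0,\mathbf I)$, and for every $v\in\R^2$,
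$$\log\frac{dP_{N,\theta_N+v/\sqrt N}}{dP_{N,\theta_N}}=v\cdot\Delta_N(\theta_N)-\tfrac12\,v\cdot\mathbf Iv+o_P(1).$$
\end{itemize}
\end{theorem}

\subsection{Asymptotic behavior of the Whittle estimator}

In the setting of Theorem \ref{t2}(ii), an estimator $\widetilde H$ is efficient in the sense of H\'ajek and Le Cam if $\sqrt N(\widetilde H-H_N)=\cI^{-1}\Delta_{N,1}(\theta_N)+o_P(1)$.

\begin{theorem}\label{t3}
Let Assumption A hold, and put $\beta_q=q\,\cI^{-1}\sum_{h\geq1}\rho(h)\varrho_{1/2}(h)>0$. Let $\mathcal N$ be standard normal and let $R$ be independent of $\mathcal N$. Here $R$ is standard normal if $q=2$, and is a standard Rosenblatt variable of index $1-\frac1q$ if $q\geq3$. Then, in law,
\begin{align*}
\sqrt N(\widehat H_N-H_N)&\longrightarrow\cI^{-1/2}\mathcal N+\beta_q\tau R&&\text{if }\tau_N\to\tau<\infty,\\
\tau_N^{-1}\sqrt N(\widehat H_N-H_N)&\longrightarrow\beta_qR&&\text{if }\tau_N\to\infty .
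\end{align*}
Hence $\sqrt N(\widehat H_N-H_N)$ converges to $\mathcal N(0,1/\cI)$ if and only if $\tau_N\to0$. In that case $\widehat H_N$ is efficient.
\end{theorem}

For $q=2$ the condition $\tau_N\to0$ can be written
$$(2H_N-1)\log N-\log\log N+\log\log\log N\longrightarrow-\infty .$$
When it fails, we remove the term found in \cite{BT}, following the idea of the adjusted variations of \cite{TV}.

\begin{corollary}\label{c1}
Let $q=2$. With $\overline Y=N^{-1}\sum Y_j$ and $\widehat C^2=N^{-1}\sum Y_j^2$, define
$$\widehat H_N^*=\widehat H_N+\chi(\widehat H_N)\frac{\overline Y}{\widehat C},\qquad\chi(h)=\sqrt{8h(2h-1)}\;\frac{\br{e_h',\varrho_h}}{\br{e_h'',r_h}} .$$
Under Assumption A, $\widehat H_N^*$ is efficient. In particular $\sqrt N(\widehat H_N^*-H_N)\to\mathcal N(0,1/\cI)$ in law.
\end{corollary}

\begin{remark}
Assumption A allows $\eps_N$ to tend to zero arbitrarily slowly. By a diagonal argument, for every $t>0$ the following holds for all \emph{fixed} $H$ close enough to $\frac12$ and all large $N$. The information on $H$ is at most $(\cI+t)N$. If $q=2$, the law of $\sqrt N(\widehat H^*_N-H)$ is within Kolmogorov distance $t$ of $\mathcal N(0,1/\cI)$. Note that $\widehat H_N^*$ uses the fact that the increments are centered.
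\end{remark}

\section{Comparison with Monte-Carlo experiments}

We have not run new simulations. The bound $(\cI N)^{-1/2}$ equals $0.020$, $0.009$ and $0.004$ for $N=1000$, $5000$ and $20000$. For these sample sizes, the standard deviations of $\widehat H_N$ reported in \cite{BT} are about $0.02$, $0.01$ and $0.005$ for the fBm. They are $0.030$, $0.014$ and $0.008$ for the Rosenblatt process with $H=0.55$. In these last experiments $\tau_N^2$ lies between $0.18$ and $0.25$. They agree qualitatively with the intermediate regime of Theorem \ref{t3}, where the rate is $\sqrt N$ and the variance is inflated by a bounded factor.

\section{Proofs}

We begin with a lemma on a single cell. Let $D^j$ and $\delta^j$ be the derivative and the divergence with respect to $W_j$, and put $\Gamma_j=\|D^jY_j\|^2_{L^2(\nu)}$.

\begin{lemma}\label{l1}
We have $\|Y_j-\eta_j\|_2^2=1-\E\eta_j^2\lesssim\eps$. The contractions of orders $1,\dots,q-1$ of the kernel of $\eta_j$ with itself have norm $O(\eps)$. As $\eps\to0$, $\eta_j$ converges to $\mathcal N(0,1)$ with all its moments, $\Gamma_j\to q$ in every Sobolev norm, and $\E\Gamma_j^{-p}\lesssim1$ for every $p$.
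\end{lemma}

\pf{} The variable $\eta_j$ is an orthogonal projection of $Y_j$. For $0<u<v<1$, the intervals that contain $0$ or $1$ contribute at most $v^{-\alpha}+(1-u)^{-\alpha}$ to $\int g_ug_v\,d\nu$. Hence
$$1-\E\eta_1^2\lesssim\eps\iint_{0<u<v<1}(v-u)^{-(q-1)\alpha}\big(v^{-\alpha}+(1-u)^{-\alpha}\big)du\,dv\lesssim\eps .$$
The squared norm of a contraction is at most $a^4$ times an integral of the form \eqref{pc}. The fourth moment theorem gives the normal limit. The product formula gives $\|D\eta_j\|^2\to q$ in $L^2$, and so $\Gamma_j\to q$.

Divide the cell into $n$ equal parts. Let $\Gamma^{(i)}$ be the contribution to $\Gamma_j$ of the intervals contained in the $i$th part. Condition on the noise of all intervals contained in none of the parts. The $\Gamma^{(i)}$ are then independent nonnegative polynomials of degree $2q-2$. Keeping only the highest conditional chaos, and using scaling, we see that their conditional means are at least $qn^{-2H}\E\eta_j^2$. By \eqref{cw}, $\Prob(\Gamma_j\leq x)\leq c_nx^{n/(2q-2)}$, and $n$ is arbitrary. \qed

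\pf{ of Proposition \ref{p1}} Put $\partial_j^*Z=\delta^j(Z\,\Gamma_j^{-1}D^jY_j)$. Since $D^jY_k=0$ for $k\neq j$, we have $\E[Z\,\partial_jF(Y)]=\E[F(Y)\,\partial_j^*Z]$. Define
$$\Phi_n(T)=\sum_{j_1,\dots,j_n}\partial^*_{j_1}\cdots\partial^*_{j_n}T_{j_1\dots j_n}.$$
By Lemma \ref{l1}, the continuity of $\delta$ between Sobolev spaces and the equivalence of norms on polynomials, each summand has $L^2$ norm $\lesssim\|T_{j_1\dots j_n}\|_2$.

The vector field $\Gamma_j^{-1}D^jY_j$ does not depend on $W_k$ for $k\neq j$, so the operators $\partial_j^*$ commute. A summand therefore depends only on $\cG,W_{j_1},\dots,W_{j_n}$, and it vanishes when any one of these $W_{j_i}$ is integrated out. Thus summands with different sets $\{j_1,\dots,j_n\}$ are orthogonal. At most $n^n$ summands share a set, and the bound follows.

By Lemma \ref{l1} and $\delta D\eta_j=q\eta_j$, we have $\partial_j^*1-\eta_j\to0$ in every Sobolev norm. Also $\partial_j^*\eta_j=\eta_j\partial_j^*1-\Gamma_j^{-1}\br{D\eta_j,D^jY_j}$, and $\partial_j^*\partial_k^*1=(\partial_j^*1)(\partial_k^*1)$ for $j\neq k$. Hence $\partial_j^*\partial_k^*1-(\eta_j\eta_k-\E\eta_j\eta_k)\to0$ in $L^2$, uniformly in $j$ and $k$. These differences have the same orthogonality property, which gives the last claim. \qed

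\pf{ of Proposition \ref{p2}} 1. \emph{The expansion.} Write $X=X_0+\dots+X_{M+1}$. The field $X_0$ uses the lengths $\ell\leq1$, the field $X_k$ uses $2^{k-1}<\ell\leq2^k$ for $1\leq k\leq M$, and $X_{M+1}$ uses $\ell>L$. These fields are independent. Since $\eps\log L\leq1$, their covariances $K_k$ satisfy
\begin{equation}\label{Kk}
|K_0(u)|\lesssim|u|^{-1/q},\qquad|K_k(u)|\lesssim2^{-k/q}\ \ (k\geq1),\qquad K_k(u)=0\ \text{ if }k\leq M\text{ and }|u|>2^k .
\end{equation}
In case (b), $V_j=aq\int_j\wick{\dot XX^{q-1}}$, where $\dot X$ has the weight $\eps bw\1_{\ell\leq L}$ in place of $w$. We have $(1+\eps|\log\ell|)^2\ell^{2\eps/q}\lesssim1$ for $\ell\leq L$. So the covariances involving the components $\dot X_k$ also satisfy \eqref{Kk}, and we do not distinguish them in the notation.

A \emph{diagram} has $n$ vertices. Each vertex carries $q$ half-edges, and each half-edge has a scale in $\{0,\dots,M+1\}$. Some half-edges of equal scale $k\leq M$, at distinct vertices, are paired into edges, and the resulting graph is connected. The other half-edges are called legs. The diagram defines the local tensor
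$$a^n\int_{j_1}\!\cdots\!\int_{j_n}\ \prod_{\text{edges}}K_k(u_i-u_{i'})\ \prod_{i=1}^n\wick{\prod_{\text{legs at }i}X_k(u_i)}du .$$
The vector $V$ is a sum of diagrams with one vertex. In case (c), two of the legs have scale $M+1$ and each stands for the constant $L^{-\alpha/2}$.

Consider a term $\E\br{T,\nabla^nF(Y)}$, where $T$ is a diagram with $n<n_0$ that has a leg of scale at most $M$. Choose a leg \emph{of smallest scale} $k$ and integrate it by parts. Because of the Wick ordering, the derivative does not act on the same vertex. It may act on a leg of scale $k$ at another vertex, which creates an edge. Or it may act on $\nabla^nF(Y)$. This creates a new vertex, attached by an edge of scale $k$, with $q-1$ legs that we expand over all scales.

Repeat this as long as possible. Each step adds an edge, so the procedure stops after at most $qn_0/2$ steps. We obtain \eqref{expansion}, where $T_n$ is a sum of diagrams with $n$ vertices and bounded coefficients. The number of diagrams whose scales are all at most $k$ is $O(\br k^{qn})$. For $n<n_0$ the diagrams are \emph{complete}, meaning that all their legs have scale $M+1$.

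For $0\leq k<M$, call \emph{$k$-clusters} the connected components of the graph formed by the edges of scale at most $k$. The order of integration has the following consequence:
\begin{equation}\label{one}
\text{all legs of scale at most $k$ lie in a single $k$-cluster.}
\end{equation}
This is clear for one vertex. If such legs exist before a step, the new edge has scale at most $k$, so a new vertex joins their cluster. If none exists before the step, then after it they can only lie at the new vertex. This proves \eqref{one} by induction.

\smallskip
2. \emph{The size of a diagram.} Set aside the diagrams with two vertices and no leg. For any other final diagram $T$ we claim that
$$\E T_{j_1\dots j_n}^2\lesssim\eps^n\prod_{\text{half-edges}}2^{-\text{scale}/q}.$$
Write the square as an integral over two copies of the diagram. Bound the edges and legs of positive scale pointwise, by \eqref{Kk} and H\"older's inequality. Apply the diagram formula to the legs of scale $0$. This leaves multigraphs on $2n$ vertices with degrees at most $q$. No two vertices are joined by $q$ edges. For $n\geq3$ this is because each copy is connected. For $n\leq2$ it is because the diagram is complete and has a leg at each vertex. So \eqref{pc} proves the claim. The same domination justifies the limit $\ell_0\downarrow0$; for the diagrams set aside one uses $q\alpha<1$.

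Let $m_k$ be the number of $k$-clusters. Build a spanning tree by using the edges in increasing order of scale. It has $m_k-1$ edges of scale larger than $k$. By the support property in \eqref{Kk}, $T$ has $\lesssim N\prod_{k<M}2^{m_k-1}$ nonzero entries. For a $k$-cluster $A$, let $d(A)$ be the number of its half-edges of scale larger than $k$. We obtain
\begin{equation}\label{count}
\|T\|^2\lesssim N\eps^n\prod_{k=0}^{M-1}2^{x_k},\qquad x_k=-1+\sum_{k\text{-clusters }A}\Big(1-\frac{d(A)}q\Big).
\end{equation}

\smallskip
3. \emph{The exponents.} If $m_k=1$, then $x_k\leq0$, and $x_k\leq-1/q$ as soon as some half-edge has scale larger than $k$.

If $m_k\geq2$, connectedness gives $d(A)\geq1$ for every cluster. Suppose that $A$ has no leg of scale at most $k$. Then $d(A)\equiv q|A|$ modulo $2$. Hence $1-d(A)/q$ is zero if $|A|=1$, is at most $1-2/q$ if $|A|=2$ or $q$ is even, and is at most $1-1/q$ otherwise. In all cases it is at most $\mu|A|$. By \eqref{one} there is at most one cluster of another kind, and it contributes at most $1$. Thus $x_k\leq\mu n$ for all diagrams, and $x_k\leq(\mu n-1)_+$ for complete ones. This proves (i).

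For a complete diagram with $n\leq3$ and $m_k\geq2$ we have $x_k\leq-2/q$. If $q=3$ and $n=4$, we have $x_k\leq-1/9$. Let $k_*$ be the largest scale in the diagram. In these cases \eqref{count} gives $\|T\|^2\lesssim N\eps^n2^{-ck_*}$, with $c=1/q$ when $n\leq3$. The norms can therefore be summed over all diagrams without loss. If there is a leg, then $k_*=M+1$. For odd $q$ and $n=3$ there is always a leg, by parity. This proves (ii). It also proves the bound on $T_2-T^0$, where $T^0$ is the sum of the diagrams set aside. For $n=1$ we have $x_k=-1$, which gives the bound on $T_1$.

In cases (a) and (b), every initial diagram has a leg of scale at most $M$, so $T_1=0$. The expansion holds for each coordinate $V_j$ separately, with any test function in place of $\partial_jF$. Taking $y_k$ times a bounded $\cF_L$-measurable variable shows that $(T_2)_{jk}=\E[V_jY_k|\cF_L]$. This identifies $T_2$ in case (a). Replacing $X_{M+1}$ by zero identifies $T^0$ in case (b). In case (c) every diagram has a leg, so $T^0=0$. \qed

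\pf{ of Theorem \ref{t1}} The distance does not depend on $C$. Write $\gamma=\gamma_q$, and suppose first that $\eps N^\gamma\to0$. Then $N^\eps\to1$. Take $L=2^M\asymp N^{9/10}$. Let $\xi$ be a standard Gaussian vector independent of $W$, and put
$$m_\ell=\E[Y|\cF_\ell],\qquad\Sigma_\ell=\Cov(Y|\cF_\ell),\qquad Y^{(\ell)}=m_\ell+\Sigma_\ell^{1/2}\xi .$$
Given $\cF_\ell$, the vectors $\eta$ and $Y-\eta$ are uncorrelated, so $\Sigma_\ell\geq\frac12\mathrm{Id}$. Let $F$ be smooth with bounded derivatives and $|F|\leq1$.

\smallskip
1. \emph{From $Y$ to $Y^{(L)}$.} Put $Y_s=m_L+\sqrt s\,(Y-m_L)+\sqrt{1-s}\,\Sigma_L^{1/2}\xi$. Apply Proposition \ref{p2} in case (a). The term $T_2=\Sigma_L$ cancels the contribution of $\xi$, and
$$\frac d{ds}\E F(Y_s)=\frac12\sum_{n=3}^{n_0}s^{n/2-1}\,\E\br{T_n,\nabla^nF(Y_s)} .$$
Each expectation is $O(\|T_n\|)$. This follows from Proposition \ref{p1} when $s\geq\frac12$, and from integration by parts in $\xi$ when $s\leq\frac12$.

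Since $\mu\leq\gamma$, we have $\eps L^\mu\lesssim N^{-\gamma/10}$, so $\|T_{n_0}\|\to0$ for large $n_0$. If $n<n_0$ and $\gamma n>1$, then $\|T_n\|^2\lesssim M^cN^{-(\gamma n-1)/10}$. There remain $n=3$, and $n=4$ when $q=3$. We use part (ii). For even $q$, $N\eps^3\to0$. For $q=3$, $N\eps^4\to0$. For every $q$,
\begin{equation}\label{small}
N\eps^3L^{-1/q}\lesssim N^{-c}\quad\text{for some }c>0 .
\end{equation}
Indeed $\gamma\geq\frac13$ unless $q=3$ or $5$, and for these orders the exponents are $\frac14-\frac3{10}$ and $\frac1{10}-\frac9{50}$. Hence $d_{TV}(Y,Y^{(L)})\to0$.

\smallskip
2. \emph{From $Y^{(L)}$ to fractional Gaussian noise.} As $\ell$ decreases, $m_\ell$ and $\Sigma_\ell+m_\ell m_\ell^\top$ are continuous martingales. So $\Sigma+[m,m]$ is a martingale, where $[\cdot,\cdot]$ is the covariation. Apply It\^o's formula to $\Psi(m,\Sigma)=\E F(m+\Sigma^{1/2}\xi)$. Since $\partial_\Sigma\Psi=\frac12\nabla_m^2\Psi$, the terms in $d[m,m]$ cancel. We get
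$$\E F(Y^{(L)})-\int F\,dG_{N,\theta}=\int_L^\infty\E\Big(\tfrac12\br{A_\ell,\nabla^3F(Y^{(\ell)})}+\tfrac18\br{B_\ell,\nabla^4F(Y^{(\ell)})}\Big)\frac{d\ell}\ell,$$
where $A_\ell$ and $B_\ell$ are the densities of $[m,\Sigma]$ and $[\Sigma,\Sigma]$ with respect to $d\ell/\ell$. By integration by parts in $\xi$, the integrand is $O(\|A_\ell\|+\|B_\ell\|)$.

Let $\phi$ be the part of $X$ with lengths larger than $\ell$. Its variance is $O(\ell^{-\alpha})$. We have $(m_\ell)_j=a\int_j\wick{\phi^q}$ and
$$(\Sigma_\ell)_{jk}=a^2\sum_{i=1}^qi!\binom qi^2\int_j\int_kK_{\leq\ell}(u-v)^i\wick{\phi(u)^{q-i}}\wick{\phi(v)^{q-i}}du\,dv .$$
The term $i=q$ is deterministic, and all terms vanish if $|j-k|>\ell+1$. So the derivatives at an interval $J$ of length $\ell$ satisfy
$$\|D_J(m_\ell)_j\|_4\lesssim\sqrt\eps\,\ell^{-q\alpha/2},\qquad\|D_J(\Sigma_\ell)_{jk}\|_4\lesssim\eps\,\ell^{-\alpha}\br{j-k}^{-(q-1)\alpha}.$$
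They vanish unless $J$ meets one of the cells concerned. The density of a covariation is the integral of the product of two such derivatives against $dx/\ell$. Put $\sigma=\sum_{h\leq N}h^{-2(q-1)\alpha}$, which is $O(\log N)$ for $q=2$ and $O(1)$ for $q\geq3$. Then
$$\|A_\ell\|^2\lesssim\sigma\,\eps^3N(\ell\wedge N)\,\ell^{-(q+2)\alpha},\qquad\|B_\ell\|^2\lesssim\sigma^2\eps^4N(\ell\wedge N)\,\ell^{-4\alpha}.$$
The integral of $\|A_\ell\|$ is $O((\sigma N\eps^3L^{-2/q})^{1/2})$, which tends to zero by \eqref{small}. Up to a constant, the integral of $\|B_\ell\|$ is at most
$$\sigma\eps^2\sqrt N\,L^{1/2-2/q}\ \ (q\leq3),\qquad\eps^2\sqrt N\log N\ \ (q=4),\qquad\eps^2N^{1-2/q}\ \ (q\geq5).$$
Each bound tends to zero. This proves sufficiency.

\smallskip
3. \emph{Necessity.} Suppose that $\eps N^\gamma\to t\in(0,\infty)$. For $h\geq1$, consider a joint cumulant of $n_1\geq1$ copies of $Y_0$ and $n_2\geq1$ copies of $Y_h$. It is a sum of positive terms indexed by connected $q$-regular multigraphs. By \eqref{pc}, or by the bound on $r_H$ if $n_1=n_2=1$, each term is $O(\eps^{(n_1+n_2)/2}h^{-k\alpha})$. Here $k$ is the number of edges between the two groups. We have $k=q$ if $n_1$ or $n_2$ equals $1$. Otherwise $k\geq2$, unless $q$, $n_1$ and $n_2$ are all odd. So, for every polynomial $p$,
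\begin{equation}\label{covp}
|\Cov(p(Y_0),p(Y_h))|\lesssim\eps h^{-q\alpha}+\eps^2h^{-2\alpha}+\1_{q\text{ odd}}\,\eps^3h^{-\alpha}.
\end{equation}
The last term is absent if $p$ has degree $2$.

Let $Z_N=N^{-1/2}\sum_j\mathrm{He}_n(Y_j)$, where $\mathrm{He}_n$ is the Hermite polynomial. We take $n=3$ for $q\in\{2,4\}$, $n=4$ for $q=3$, and $n=2$ for $q\geq5$. Under $G_{N,\theta}$, $Z_N$ is centered and its variance tends to $n!$.

Let $q\leq4$. The sum of \eqref{covp} over $1\leq h\leq N$ tends to zero, so the variance under $P_{N,\theta}$ also tends to $n!$. The mean is $\sqrt N$ times the $n$th cumulant of $Y_0$. It is of exact order $\sqrt N\eps^{n/2}\asymp t^{n/2}$.

Let $q\geq5$. Then $Z_N$ is centered under $P_{N,\theta}$, and its variance is bounded by \eqref{covp}. A graph with $k=2$ gives $\Cov(Y_0^2,Y_h^2)\geq c\eps^2h^{-2\alpha}$. So the variance is at least $2+ct^2+o(1)$.

Under both laws $Z_N$ is a polynomial of bounded degree, so its fourth moments are bounded. Its first two moments do not merge. Hence the distance stays away from zero. Moreover, the lower limit of the distance tends to $1$ as $t\to\infty$. This follows from Chebyshev's inequality for $q\leq4$. For $q\geq5$ it follows from Chebyshev's inequality and \eqref{cw}, applied to the event $\{|Z_N|>\sqrt t\}$. If $\eps N^\gamma\to\infty$, keep only the first $\lfloor(t/\eps)^{1/\gamma}\rfloor$ observations and let $t\to\infty$. Passing to subsequences completes the proof. \qed

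\pf{ of Proposition \ref{p3}} By scaling we may differentiate at $C=1$. Let $\partial$ be the derivative in one coordinate of $\theta$, and put $b=\partial\log(a^{1/q}w)$. Then $|b(\ell)|\lesssim\eps^{-1}+|\log\ell|$. Differentiating the kernel in \eqref{Y} gives $\partial Y_j=\delta(bDY_j)$ in $L^2$. Choose $\zeta>0$ with $(2+\zeta)\mu<1$, and take $L=2^M\asymp\eps^{-2-\zeta}$. We treat the lengths above and below $L$ separately.

\smallskip
1. \emph{Long intervals.} For smooth $f$ with compact support, put $g(f)=\int f(u)g_u\,du$. Then $\|g(f)\|^2=c_\alpha\int|\widehat f(\lambda)|^2|\lambda|^{\alpha-1}d\lambda$. Since $\int|\widehat{\1_J}(\lambda)|^2|\lambda|^{1-\alpha}d\lambda<\infty$, there is a vector $h_J$ in the closure of the $g(f)$ with $\br{h_J,g(f)}=\int_Jf$. Up to a constant, $\br{h_J,h_{J'}}$ is the covariance of the increments over $J$ and $J'$ of a fBm of index $\alpha/2$. For intervals of length at most $\ell$ we thus have
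\begin{equation}\label{hJ}
|\br{h_J,h_{J'}}|\lesssim\ell^\alpha\big(1+\operatorname{dist}(J,J')/\ell\big)^{\alpha-2}.
\end{equation}
Let $\widetilde J=J$ if $\ell\leq N$, and $\widetilde J=J\cap(0,N)$ otherwise. Define
$$B=\int_{\ell>L,\ J\cap(0,N)\neq\emptyset}b\,w^2\ h_{\widetilde J}\otimes h_{\widetilde J}\ \nu(dJ).$$
The intervals with $\ell\asymp2^k$ that meet $(0,N)$ have measure $O(1+N2^{-k})$. By \eqref{hJ}, their contribution to $B$ has Hilbert--Schmidt norm $\lesssim(\eps^{-1}+k)(N2^{-k})^{1/2}$ if $2^k\leq N$, and $\lesssim(\eps^{-1}+k)(N2^{-k})^{\alpha}$ otherwise. By Assumption A,
$$\|I_2(B)\|_2\lesssim\eps^{-1}\sqrt{N/L}+\eps^{-1}+\log N=o(\sqrt N).$$

The operator $B$ and multiplication by $b\1_{\ell>L}$ define the same bilinear form on the $g(f)$ with $f$ supported in $[0,N]$. The $DY_j$ take their values in the closure of this space. Using $\E[F(Y)I_2(B)]=\E\br{B,D^2(F(Y))}$, we get
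\begin{align*}
\sum_j\E\big[\delta(b\1_{\ell>L}DY_j)\,\partial_jF(Y)\big]&=\sum_{j,k}\E\big[\br{B\,DY_j,DY_k}\,\partial_j\partial_kF(Y)\big]\\
&=\E[F(Y)I_2(B)]-\sum_j\E\big[\br{B,D^2Y_j}\,\partial_jF(Y)\big].
\end{align*}
Here
$$\br{B,D^2Y_j}=aq(q-1)\Big(\int_L^\infty bw^2\frac{d\ell}\ell\Big)\int_j\wick{X(u)^{q-2}}du ,$$
which is the vector (c) times a constant $O(\eps^{-1})$.

\smallskip
2. \emph{The remaining terms.} The contribution of $\ell\leq L$ to $\partial Y$ is $\eps^{-1}$ times the vector (b). Apply Proposition \ref{p2} to (b) and (c), and then Proposition \ref{p1}. This defines $S_N$. Up to powers of $M\lesssim\log(1/\eps)$, the squared norms of the tensors other than $T^0$, divided by $\eps^2N$, are bounded by
$$(\eps L)^{-1},\qquad L^{-1/q},\qquad\eps^{n-2}+\frac{(\eps L^\mu)^n}{\eps^2L}\quad(3\leq n<n_0),\qquad\frac{(\eps L^\mu)^{n_0}}{\eps^2}.$$
For large $n_0$, each of these is at most a positive power of $\eps$. So the coordinate of $S_N$ under study is $\Phi_2(T^0/\eps)+o(\sqrt N)$ in $L^2$.

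Without the restriction $\ell\leq L$, the formula for $T^0_{jk}/\eps$ gives $\frac12\partial\Cov(Y_j,Y_k)$. The restriction changes each of $K$ and $\eps K^b$ by $O(L^{-1/q})$. At a lag $|h|\leq L+1$ the difference is therefore $O(L^{-1/q}\br h^{-(q-1)/q})$. At larger lags $T^0$ vanishes. Also $\frac12\partial(C^2r_H)$ converges in $\ell^2$, to $\frac12\rho$ for the first coordinate and to $\1_0$ for the second. So the sequence defining $T^0/\eps$ has the same limit in $\ell^2$. The last part of Proposition \ref{p1} gives $\|N^{-1/2}S_N-\Delta_N^\eta\|_2\to0$.

Finally, $\|Q^\eta(e)\|_2\lesssim\sqrt N\|e\|_{\ell^2}$. We may thus truncate $\rho$ and apply the central limit theorem for finitely dependent arrays. The limiting covariance is $\mathbf I$ by Lemma \ref{l1}. \qed

\pf{ of Proposition \ref{p4}} By the product formula, $Q(e)$ has components in the chaoses of orders $2,4,\dots,2q$. By Lemma \ref{l1} and independence, $Q^\eta(e)$ differs from its component of order $2q$ by $O(\eps\sqrt N)$.

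\smallskip
1. \emph{Order $2q$.} Let $y_j$ and $y_j^0$ be the kernels of $Y_j$ and $\eta_j$, and put $y_j^1=y_j-y_j^0$. Then $q!\br{y_j^1,y_k^1}=r^1(j-k)$, where $r^1=r_H-(\E\eta_1^2)\1_0$ and $\|r^1\|_{\ell^{4/3}}\lesssim\eps$. The difference between the two components of order $2q$ has the kernel $\sum e(j-k)(y_j^1\otimes y_k+y_j^0\otimes y_k^1)$. By Young's inequality, its variance is
$$\lesssim N\,\big(|e|*r^1*|e|*r_H\big)(0)\leq N\|e\|_{\ell^{4/3}}^2\|r^1\|_{\ell^{4/3}}\|r_H\|_{\ell^{4/3}}\lesssim N\eps .$$

\smallskip
2. \emph{Orders $2i$ with $2\leq i\leq q-1$.} These exist only for $q\geq3$. Apply \eqref{pc} to the unsymmetrized kernel. The component of order $2i$ of $\sum_jY_jY_{j+h}$ has norm
$$\lesssim\eps\br h^{-(q-i)\alpha}\Big(N\sum_{k\leq N}k^{-2i\alpha}\Big)^{1/2}\leq\br h^{-\alpha}\,o(\sqrt N\tau_N).$$
This is summable against $|e(h)|$, because $\kappa+\alpha$ stays above a constant larger than $1$.

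\smallskip
3. \emph{Order $2$.} For $h\geq0$, the component of order $2$ of $Y_jY_{j+h}$ is $2qH\eps\,\varrho_H(h)Z_j^h$. Here $Z_j^h$ is the average of $\wick{X(u)X(v)}$ over the two cells, under the probability density proportional to $|u-v|^{-(q-1)\alpha}$. The marginal densities are uniformly bounded. Put $Z_j=\int_j\wick{X^2}$.

At a lag $k\geq2h+4$, the four covariances between the sequences $Z^h$ and $Z$ all equal $2k^{-2\alpha}(1+O(\br h/k))$. So the covariance of $Z^h-Z$ is $O(\br hk^{-2\alpha-1})$. At smaller lags we use Wick's formula and $2xy\leq x^2+y^2$. Their total contribution is $\lesssim\int_0^{c\br h}u^{-2\alpha}du$. The $h$ missing boundary terms have variance $\E U_h^2$. Altogether, for $h<N$,
$$\eps^2\Big\|\sum_{j=1}^{N-h}Z_j^h-U_N\Big\|_2^2\lesssim\frac{N\eps^2\br h^{1-2\alpha}}{1-2\alpha}\lesssim N\eps\br h^{1-2\alpha}.$$
The series $\sum_h|e(h)|\varrho_H(h)\br h^{1/2-\alpha}\lesssim\sum_h\br h^{-\kappa-1/2+2\eps}$ is bounded. So the error at order $2$ is $O(\sqrt{N\eps})$. \qed

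\pf{ of Theorem \ref{t2}} Propositions \ref{p3} and \ref{p4} hold along every sequence satisfying Assumption A. They therefore hold uniformly on $|\theta-\theta_N|\leq m/\sqrt N$. By a monotone class argument, the integrated form of the identity in Proposition \ref{p3} extends to bounded Borel functions $F$. The score is $\E[S_N|Y]$, and its covariance is at most that of $S_N$. This gives the bound on the information. Apply the van Trees inequality \cite{GL} with a fixed smooth prior rescaled to $|H-H_N|\leq m/\sqrt N$. It bounds the normalized risk from below by $(\cI+o(1)+c/m^2)^{-1}$, which proves (i).

For (ii), put $\theta(u)=\theta_N+uv/\sqrt N$ for $u\in[0,1]$. Write $P_u$, $\E_u$ and $S_u$ for the corresponding objects, and $\Delta=\Delta_N(\theta_N)$. By Propositions \ref{p3} and \ref{p4}, at the parameter $\theta(u)$, both $N^{-1/2}S_u$ and $\Delta_N(\theta(u))$ equal $\Delta_N^\eta+o_P(1)$. At $u=0$ this gives the normal limit of $\Delta$.

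Under $P_u$ we also have, for $e=\rho$ and $e=\1_0$,
$$N^{-1/2}\big(Q_{\theta_N}(e)-Q_{\theta(u)}(e)\big)=uv_1\br{e,\rho}+2uv_2\,e(0)+o_P(1).$$
The first term comes from $\partial_Hr_H\to\rho$ in $\ell^2$. The second comes from $N^{-1}\sum e(j-k)Y_jY_k/C^2\to e(0)$, which follows from Proposition \ref{p4}. For $q=2$, the coefficient of $\sum Y_j$ changes by $O((N\eps)^{-1/2})$, while $N^{-1/2}\sum Y_j=O_P(N^\eps)$. Their product tends to zero by Assumption A. Hence, uniformly in $u$,
\begin{equation}\label{score}
N^{-1/2}S_u=\Delta-u\mathbf Iv+o_P(1).
\end{equation}

Put $\Lambda_u=u\,v\cdot\Delta-\frac12u^2\,v\cdot\mathbf Iv$ and $A=\{|\Delta|\leq t\}$. For a Borel function $|F|\leq1$,
$$\E_1[F\1_Ae^{-\Lambda_1}]-\E_0[F\1_A]=\int_0^1\E_u\Big[F\1_Ae^{-\Lambda_u}\ v\cdot\big(N^{-1/2}S_u-\Delta+u\mathbf Iv\big)\Big]du .$$
The integrand is bounded in $L^2$. By \eqref{score}, the right side tends to zero uniformly in $F$. So the total variation of the measure $\1_A(e^{-\Lambda_1}P_1-P_0)$ tends to zero. Since $\Delta$ is tight under $P_0$ and $t$ is arbitrary, $e^{-\Lambda_1}dP_1/dP_0\to1$ in $P_0$-probability. \qed

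\pf{ of Theorem \ref{t3}} The estimator is scale invariant, so we take $C=1$. The function $f_h$ is proportional to $(1-\cos\lambda)\sum_k|\lambda+2k\pi|^{-1-2h}$. For $i\leq3$ and $l\leq2$, this gives
$$|\partial_\lambda^l\partial_h^i(1/f_h)|\lesssim|\lambda|^{-l}\big(1+\big|\log|\lambda|\big|\big)^3,$$
uniformly in $h\in[\frac12,H^*]$. Cut the Fourier integral at $|\lambda|=1/\br k$ and integrate by parts twice. We get $|\partial_h^ie_h(k)|\lesssim\br k^{-\kappa}$.

Put $u_N=(1+\tau_N)/\sqrt N$. By \eqref{tau} and Assumption A, $u_N=o(\eps)$. Proposition \ref{p4} shows that $\mathcal L_N-\E\mathcal L_N$ and its first three derivatives are $O(u_N)$ in $L^2$, uniformly in $h$. Also $\sum_k\min(|k|/N,1)\br k^{-\kappa}r_H(k)=O(N^{-3/4})$. Integrating in $h$, we obtain for $i\leq2$
\begin{equation}\label{unif}
\sup_h\big|\partial_h^i\mathcal L_N(h)-\br{\partial_h^ie_h,r_H}\big|=O_P(u_N),\qquad\br{\partial_h^ie_h,r_H}=\partial_h^ie_h(0)+O(\eps).
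\end{equation}
By Jensen's inequality, $e_h(0)$ has its only minimum at $h=\frac12$. Hence $\widehat H_N\to\frac12$ in probability. The normalization of $f_h$ gives
$$e'_{1/2}=-\rho,\qquad e''_{1/2}(0)=2\cI,\qquad\br{e_H',r_H}=0 .$$
Therefore $\mathcal L_N'(H)=N^{-1}Q(e_H')+O(N^{-3/4})=O_P(u_N)$.

The inequality $\mathcal L_N(\widehat H_N)\leq\mathcal L_N(H)$ and Taylor's formula now give $\widehat H_N-H=O_P(u_N)=o_P(\eps)$. So, with probability tending to one, $\widehat H_N$ is an interior point and $\mathcal L_N'(\widehat H_N)=0$. By \eqref{unif},
\begin{equation}\label{lin}
\widehat H_N-H=-\frac{Q(e_H')}{N\br{e_H'',r_H}}+O_P\big(u_N^2+N^{-3/4}\big).
\end{equation}
Put $R_N=U_N/\|U_N\|_2$. Proposition \ref{p4} and dominated convergence yield
$$\sqrt N(\widehat H_N-H)=\cI^{-1}\Delta^\eta_{N,1}+\beta_q\tau_NR_N+o_P(1+\tau_N).$$

The variable $R_N$ is standard Rosenblatt with index $1-\alpha$. For $q\geq3$ it converges in law to $R$, because the kernel of $U_1$ is continuous in $\alpha$ at $1/q$. For $q=2$ it has the law of $Y_1$, and Lemma \ref{l1} applies. The variable $U_N-\E[U_N|\cG]$ is a sum of $N$ orthogonal terms, each of variance at most $\E U_1^2\lesssim1/\eps$. Hence $\tau_N\|R_N-\E[R_N|\cG]\|_2\lesssim\sqrt\eps$. Since $\Delta_N^\eta$ is independent of $\cG$, both limits follow. The equivalence follows by passing to subsequences. If $\tau_N\to0$, then $\Delta^\eta_N=\Delta_N(\theta_N)+o_P(1)$, which gives efficiency. \qed

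\pf{ of Corollary \ref{c1}} The estimator is scale invariant, so we take $C=1$. For $q=2$ we have $u_N\lesssim N^{\eps-1/2}$, so the remainder in \eqref{lin} is $o_P(N^{-1/2})$. Proposition \ref{p4} and the identity $aU_N=N\overline Y$ give
$$\widehat H_N-H+\chi(H)\overline Y=N^{-1/2}\big(\cI^{-1}\Delta^\eta_{N,1}+o_P(1)\big).$$
The function $\chi$ is H\"older continuous of order $\frac12$ near $h=\frac12$. The quantities $\widehat H_N-H$, $\widehat C-1$ and $\overline Y$ are all $O_P(N^{\eps-1/2})$. Replacing $\chi(H)$ by $\chi(\widehat H_N)/\widehat C$ therefore costs $O_P(N^{3\eps/2-3/4})=o_P(N^{-1/2})$. Finally, $\Delta^\eta_N=\Delta_N(\theta_N)+o_P(1)$ by Proposition \ref{p4}. \qed

\begin{thebibliography}{99}\small
\bibitem{ArT} H. Araya and C.A. Tudor (2019). Behavior of the Hermite sheet with respect to the Hurst index. \emph{Stochastic Process. Appl.} 129.
\bibitem{ALT} A. Ayache, L. Loosveldt and C.A. Tudor (2026). Modified weighted power variations of the Hermite process and applications to integrated volatility. arXiv:2601.02025.
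\bibitem{AT} A. Ayache and C.A. Tudor (2023). Asymptotic normality for a modified quadratic variation of the Hermite process. arXiv:2304.10947.
\bibitem{BM} E. Bacry and J.-F. Muzy (2003). Log-infinitely divisible multifractal processes. \emph{Comm. Math. Phys.} 236.
\bibitem{BT} J.-M. Bardet and C.A. Tudor (2013). Asymptotic behavior of the Whittle estimator for the increments of a Rosenblatt process. arXiv:1302.5890.
\bibitem{BF} A. Brouste and M. Fukasawa (2018). Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. \emph{Ann. Statist.} 46.
\bibitem{CW} A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8.
\bibitem{CTV} A. Chronopoulou, C.A. Tudor and F. Viens (2008). Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes. arXiv:0807.1208.
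\bibitem{Da} R. Dahlhaus (1989). Efficient parameter estimation for self-similar processes. \emph{Ann. Statist.} 17.
\bibitem{DM} R.L. Dobrushin and P. Major (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48.
\bibitem{FT} R. Fox and M.S. Taqqu (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.} 14.
\bibitem{FT2} R. Fox and M.S. Taqqu (1987). Central limit theorems for quadratic forms in random variables having long-range dependence. \emph{Probab. Theory Related Fields} 74.
\bibitem{FGR} P.K. Friz, J. Gatheral and R. Radoi\v ci\'c (2022). Forests, cumulants, martingales. \emph{Ann. Probab.} 50.
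\bibitem{GL} R.D. Gill and B.Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\bibitem{GT} L. Giraitis and M.S. Taqqu (1999). Whittle estimator for finite-variance non-Gaussian time series with long memory. \emph{Ann. Statist.} 27.
\bibitem{LT} L. Loosveldt and C.A. Tudor (2024). Modified wavelet variation for the Hermite processes. arXiv:2403.05140.
\bibitem{Mo} E. Moldavskaya (2026). Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals. arXiv:2609.13320.
\bibitem{NP} I. Nourdin and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\bibitem{NPo} I. Nourdin and G. Poly (2013). Convergence in total variation on Wiener chaos. \emph{Stochastic Process. Appl.} 123.
\bibitem{Nu} D. Nualart (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
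\bibitem{Ri} V. Rivasseau (1991). \emph{From Perturbative to Constructive Renormalization}. Princeton University Press.
\bibitem{Ta} M.S. Taqqu (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50.
\bibitem{TV} C.A. Tudor and F. Viens (2009). Variations and estimators for self-similarity parameters via Malliavin calculus. \emph{Ann. Probab.} 37.
\bibitem{VT} M.S. Veillette and M.S. Taqqu (2013). Properties and numerical evaluation of the Rosenblatt distribution. \emph{Bernoulli} 19.
\end{thebibliography}

\end{document}
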